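# How Many Rounds of Comparison Data Does Preference Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data are collected in rounds, and the pairs in each round are chosen using the answers from earlier rounds. Under the Bradley–Terry (BT) model, an $\varepsilon$-optimal response among $m$ can be found from $O(m/\varepsilon^2)$ comparisons in $\lceil\log_2 m\rceil$ rounds. For arbitrary preferences, the natural target is a mixture of responses that no response beats by more than $\varepsilon$. We determine, up to a logarithmic factor, how many rounds this target requires when responses are numerous. We give a learner that uses $O(m\log m/\varepsilon^2)$ comparisons in $O(\log m/\sqrt\varepsilon)$ rounds. The best previous bound we know at this sample size is $\widetilde O(1/\varepsilon)$ rounds. Conversely, every learner with $R\le c/\sqrt\varepsilon$ rounds needs $\Omega(m^2/(\varepsilon^2R^4))$ comparisons, and this is tight up to logarithms when $m\ge\varepsilon^{-2}$. For budgets $m\le n\le m^2$, the optimal error after $R$ rounds is therefore $\widetilde\Theta(\sqrt{m/n}+1/R^2)$. The learner extends to contexts with any finite policy class, and to all zero-sum matrix games.

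## 1 Introduction

A preference dataset is a list of triplets
$$(x,y^+,y^-),$$
each recording that an annotator chose response $y^+$ over response $y^-$ in context $x$. The usual way to learn from such data is to fit a Bradley–Terry score (Bradley & Terry, 1952).

Pukdee, Balcan and Ravikumar (2026) asked what this fit recovers when no true score exists. They identified the information in the data as the *conditional preference distribution* (CPRD), and showed that BT learning returns a KL projection of it. The projection is weighted by the distribution of compared pairs. They also showed that the connectivity of this distribution governs generalization, and left open how to collect good data without knowing the target in advance.

We study that problem with no assumption on the CPRD. Preferences may be cyclic, so a best response need not exist. There is always a *von Neumann winner*, a mixture that every opponent beats at most half of the time. To find it, a learner must compare the responses on which it is supported, and these are unknown at the start. Practical pipelines handle this by alternating between training and annotation. Each alternation is slow and expensive, which raises three questions:

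- How many rounds of data collection are needed to learn from a near-optimal number of comparisons?
- How many comparisons are needed when fewer rounds are available?
- What does the BT assumption save?

**Contributions.** Let $m$ be the number of responses and $\varepsilon$ the target accuracy.

1. **A learner with few rounds.** For any CPRD and any class of $N$ policies, $O(m\log N/\varepsilon^2)$ comparisons in $O(\log N/\sqrt\varepsilon)$ rounds suffice (Corollary 5.3). This is the number of comparisons used by fully sequential self-play. The analogous result holds for every zero-sum matrix game (Corollary 5.4).

2. **A matching lower bound.** With $R\le c/\sqrt\varepsilon$ rounds, any randomized learner needs $\Omega(m^2/(\varepsilon^2R^4))$ comparisons, even for one context (Theorem 6.1). This exceeds the number of pairs of responses.

3. **The tradeoff between samples and rounds.** The lower bound is attained up to logarithms when $m\ge\varepsilon^{-2}$. For $m\le n\le m^2$ comparisons and any $R$, the optimal error is $\widetilde\Theta(\sqrt{m/n}+R^{-2})$ (Theorem 6.3).

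Dropping the BT assumption therefore costs at most a logarithmic factor in comparisons. It raises the number of rounds from at most $\lceil\log_2m\rceil$ to about $\varepsilon^{-1/2}$.

## 2 Related Work

**General preferences and self-play.** The von Neumann winner is the maximal lottery of social choice (Kreweras, 1965; Fishburn, 1984). Dudík et al. (2015) introduced it for contextual dueling bandits, and it is the target of Nash learning from human feedback (Munos et al., 2024; Swamy et al., 2024). The randomized self-play of Grigoriadis & Khachiyan (1995) finds it with $O(m\log m/\varepsilon^2)$ queries in $O(\log m/\varepsilon^2)$ rounds. Mirror-prox with minibatches (Nemirovski, 2004; Juditsky et al., 2011) needs $\widetilde O(1/\varepsilon)$ rounds at the same sample size, up to logarithms.

**Oracle complexity of matrix games.** With exact matrix–vector products, $\widetilde O(\varepsilon^{-2/3})$ products suffice (Karmarkar et al., 2026). This is optimal for deterministic algorithms in that model (Kornowski & Shamir, 2025). A batch of comparisons carries information that one such product does not, and our learner uses it to reach the exponent $1/2$.

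**Limited adaptivity.** Few-round selection is well studied when a total order or a Condorcet winner exists (Valiant, 1975; Agarwal et al., 2017; Agarwal et al., 2022). Haghtalab et al. (2025) study the tradeoff between samples and rounds in multi-distribution learning. We know of no earlier tight result for von Neumann winners.

**Techniques we build on.** Our learner starts from the exponential potential of Grigoriadis and Khachiyan. Refreshing only when a coverage statistic has grown is familiar from bandits (Abbasi-Yadkori et al., 2011). The unbiased estimate of an exponential is the standard Poisson estimator (see Beskos et al., 2006). The new ingredient is an auxiliary play that turns every loss of coverage into a drop in the potential. Our lower bound combines a tridiagonal chain, as in first-order optimization (Nesterov, 2004), with pointer chasing (Nisan & Wigderson, 1993) and a standard switching argument for random permutations.

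## 3 Setup

Contexts are drawn from a distribution $P_X$, and responses lie in $\mathcal Y=\{1,\dots,m\}$ with $m\ge2$. Logarithms are natural unless a base is shown.

**Definition 3.1 (CPRD).** The CPRD $\omega(y\succ y'\mid x)$ is the probability that $y$ is chosen when the pair $\{y,y'\}$ is shown in context $x$. It satisfies $\omega(y\succ y'\mid x)+\omega(y'\succ y\mid x)=1$. It is *BT-representable* if $\omega(y\succ y'\mid x)=\sigma(r(x,y)-r(x,y'))$ for some score $r$, where $\sigma$ is the sigmoid.

The CPRD is fixed and unknown. The learner chooses which pairs to show, and the answers are drawn independently according to $\omega$.

Let $\pi_1,\dots,\pi_N$, with $N\ge2$, be policies mapping contexts to responses. Their *preference matrix* is
$$A_{ij}=\mathbb E_{x\sim P_X}\big[2\omega(\pi_i(x)\succ\pi_j(x)\mid x)-1\big].$$
It is skew-symmetric with entries in $[-1,1]$. In the *tabular* case there is one context and the policies are the responses. Then $N=m$, and every such matrix arises from a CPRD.

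**Definition 3.2 (Exploitability).** The exploitability of a probability vector $w\in\mathbb R^N$ is
$$\operatorname{Ex}(w)=\max_i\,(Aw)_i .$$
We call $w$ an *$\varepsilon$-winner* if $\operatorname{Ex}(w)\le\varepsilon$.

No policy beats an $\varepsilon$-winner with probability above $(1+\varepsilon)/2$. We always have $\operatorname{Ex}(w)\ge w^\top Aw=0$, and a $0$-winner exists by the minimax theorem.

**Definition 3.3 ($R$-round learner).** In each of $R$ rounds, the learner may draw fresh contexts and then submits a list of comparisons $(x,\{y,y'\})$. A context may be used several times. The answers arrive after the whole list is submitted. The learner may be randomized.

We write $n^*(m,\varepsilon,R)$ for the least $n$ such that some $R$-round learner, using at most $n$ comparisons, returns an $\varepsilon$-winner with probability at least $2/3$ for every tabular CPRD.

## 4 What does the Bradley–Terry assumption save?

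Two known facts about the tabular case serve as a baseline. The first is the knockout guarantee of Falahatgar et al. (2017).

**Proposition 4.1 (Rounds under BT).** *If the CPRD is BT-representable and $\varepsilon\in(0,1]$, then $O(m/\varepsilon^2)$ comparisons in $\lceil\log_2m\rceil$ rounds give an $\varepsilon$-winner with probability at least $2/3$.*

*Proof in Appendix A.*

The second underlies the equivalence between BT learning and the Borda count (see Siththaranjan et al., 2024).

**Proposition 4.2 (What a BT fit retains).** *Let the CPRD be arbitrary, and draw both responses of a pair independently from $w$. The population BT loss of a score $r\in\mathbb R^m$ is*
$$\sum_{i,j}w_iw_j\log\Big(2\cosh\frac{r_i-r_j}{2}\Big)-\sum_iw_ir_i\,(Aw)_i .$$

*Proof in Appendix A.*

So the KL projection depends on the CPRD only through the vector $Aw$. A pipeline that samples from its current mixture and keeps only the fitted score obtains at most one matrix–vector product per round. Our learner also uses products of outcomes recorded against a common opponent.

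## 5 Learning a Winner in Few Rounds

We first describe how comparisons are requested. Let $e_j$ be the $j$th standard basis vector.

**Definition 5.1 (Column oracle).** A *call* to column $j$ returns an independent random vector $Y\in[-1,1]^N$ with $\mathbb EY=Ae_j$. The oracle has *baseline* $(B,\lambda)$ if $B\in[-1,1]^{N\times N}$ is a known skew-symmetric matrix and $\|Y-Be_j\|_\infty\le\lambda$ always.

The baseline $(0,1)$ is always valid, and other baselines are needed only in Section 6.

One call costs fewer than $m$ comparisons. Draw a context $x$ and compare $\pi_j(x)$ with every other response. Set $Y_i=1$ if $\pi_i(x)$ won, $Y_i=-1$ if it lost, and $Y_i=0$ if $\pi_i(x)=\pi_j(x)$.

**The idea.** Self-play keeps a cumulative play $W\ge0$ and scores $H\approx AW$, and adds to $W$ in proportion to $e^{H}$. By skew-symmetry, this leaves the potential
$$\Phi(H)=\log\sum_ie^{H_i}$$
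unchanged to first order. A batch of columns sampled from the current mixture $z$ can be used for many such steps by importance weighting. This works until the mixture drifts so far that the weights have a large second moment. That second moment measures coverage, and plays the role that connectivity plays for a fixed dataset.

Ordinary self-play can lose coverage quickly without making progress. We therefore add $\delta$ times the second moment to the sum inside the potential, and add a small auxiliary play $p$ along the gradient of the new term. The enlarged sum is again conserved to first order. Whenever coverage is lost, the new term has grown, so $\Phi$ has dropped by order $\delta$. This can happen only about $\log N/\delta$ times.

The difficulty is that $p$ favors policies whose columns are missing from the batch. Their effect on the scores is unknown. However, we need that effect only at the sampled indices $j$, and skew-symmetry lets us read it from column $j$.

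**The algorithm.** Given $0<\varepsilon\le\lambda\le1$, set
$$\theta=420,\quad \delta=\frac{\sqrt{\varepsilon/\lambda}}{1000},\quad \eta=\frac{560\,\delta}{\varepsilon},\quad S=\Big\lceil\frac{4\theta^2\eta^2}{\delta}\Big\rceil,\quad \gamma=\frac\eta S,\quad T=\Big\lceil\frac{\log N}{\delta}\Big\rceil .$$
Start with $H=W=0\in\mathbb R^N$. Run the following phase $T$ times.

1. **Collect (one round).** Let $z_i=e^{H_i-\Phi(H)}$. Request $S$ independent blocks. A block consists of an index $j\sim z$, an independent count $K\sim\operatorname{Poisson}(1)$, and $K+1$ calls $Y,Y^{(1)},\dots,Y^{(K)}$ to column $j$.

2. **Train (no new data).** Set $u=V=0\in\mathbb R^N$. Before each block, compute
$$Z=\sum_iz_ie^{u_i},\qquad G=\sum_iz_ie^{2u_i}.$$
If $1+G>\theta Z$, *stop early* and go to step 3. Otherwise use the block to form
$$\xi=\frac{e^{u_j}}{Z}\prod_{l=1}^{K}\Big(1-\big\langle V,\,Y^{(l)}-Be_j\big\rangle\Big),\qquad p_i=\frac{2\delta z_ie^{2u_i}}{Z},$$
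and update
$$u\leftarrow u+\gamma(\xi Y+Bp),\qquad V\leftarrow V+\gamma p,\qquad W\leftarrow W+\gamma(\xi e_j+p).$$

3. **Correct (one round).** Draw $i_1,\dots,i_S$ independently from $V/\|V\|_1$. Call column $i_s$ to obtain $Y'_s$, and set
$$H\leftarrow H+u+\frac{\|V\|_1}{S}\sum_{s=1}^S\big(Y'_s-Be_{i_s}\big).$$

Return $W/\|W\|_1$. If a round would bring the total number of calls above $12TS$, stop instead and return any mixture.

**Theorem 5.2 (Upper bound).** *Let $A\in[-1,1]^{N\times N}$ be skew-symmetric, and suppose its column oracle has baseline $(B,\lambda)$ with $0<\varepsilon\le\lambda\le1$. The algorithm makes $O(\log N/\varepsilon^2)$ calls in at most $4000\sqrt{\lambda/\varepsilon}\,\log N$ rounds. With probability at least $7/10$, it returns an $\varepsilon$-winner.*

*Proof in Appendix B.*

Taking $(B,\lambda)=(0,1)$ gives the guarantee for preference learning.

**Corollary 5.3 (Arbitrary preferences).** *For every CPRD, every class of $N$ policies and every $\varepsilon\in(0,1]$, an $\varepsilon$-winner can be found with probability at least $7/10$ from $O(m\log N/\varepsilon^2)$ comparisons in $O(\log N/\sqrt\varepsilon)$ rounds.*

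This requires no transitivity, realizability, margin or connectivity condition. With $B=0$, the algorithm spends $O(N)$ arithmetic operations per call.

**Corollary 5.4 (Zero-sum games).** *Consider an $m_1\times m_2$ zero-sum game in which a query returns an independent unbiased estimate, in $[-1,1]$, of one payoff. Let $m=m_1+m_2$ and $\varepsilon\in(0,1]$. Strategies with duality gap at most $\varepsilon$ can be found with probability at least $7/10$ from $O(m\log m/\varepsilon^2)$ queries in $O(\log m/\sqrt\varepsilon)$ rounds.*

*Proof in Appendix B.*

## 6 Sample Complexity with Limited Rounds

We now show that the exponent $1/2$ cannot be improved, and quantify the cost of using fewer rounds.

**Theorem 6.1 (Lower bound).** *There is a constant $c\in(0,1)$ such that the following hold for all $m\ge2$, $0<\varepsilon\le c$ and $R\ge1$.*

1. *$n^*(m,\varepsilon,R)\ge c\,m/\varepsilon^2$. This holds even for BT-representable CPRDs.*
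2. *If $R\le c/\sqrt\varepsilon$, then $n^*(m,\varepsilon,R)\ge c\,m^2/(\varepsilon^2R^4)$.*

*Proof in Appendix C.*

Part 1 is the standard best-arm bound. For part 2, we hide a permutation $f$ of the responses. Each response $i$ loses to $f(i)$, and response $1$ has a small extra advantage over all others. Put $L=20R$, $\beta=1/(4L)$ and $\lambda=16L^2\varepsilon$, and define
$$A_{ij}=\lambda\Big(\mathbf 1\{f(j)=i\}-\mathbf 1\{f(i)=j\}+\beta\,\mathbf 1\{i=1\}-\beta\,\mathbf 1\{j=1\}\Big).\tag{1}$$
Let $v_0=1$ and $v_{k+1}=f(v_k)$.

**Lemma 6.2 (Winners follow the hidden path).** *Every $\varepsilon$-winner $w$ of (1) satisfies $\sum_{k=L}^{2L-1}w_{v_k}\ge1/16$.*

*Proof in Appendix C.*

A learner must therefore follow the path for $L$ steps. We show that it gains only about one step per round, unless it can afford to examine a constant fraction of all pairs.

For uniform $w$, the vector $Aw$ in (1) does not depend on $f$. By Proposition 4.2, the population BT fit to uniformly sampled pairs is then the same for all these instances, although their winners differ.

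The two bounds combine as follows. Let $\varepsilon^*(m,n,R)=\inf\{\varepsilon>0:n^*(m,\varepsilon,R)\le n\}$.

**Theorem 6.3 (Samples versus rounds).** *There are constants $c,C>0$ such that the following hold for $m\ge2$, $0<\varepsilon\le c$ and $R\ge1$.*

1. *If $R\ge C\log m/\sqrt\varepsilon$, then*
$$\frac{c\,m}{\varepsilon^2}\le n^*(m,\varepsilon,R)\le\frac{C\,m\log m}{\varepsilon^2}.$$
2. *If $R\le c/\sqrt\varepsilon$ and $m\ge\varepsilon^{-2}$, then*
$$\frac{c\,m^2}{\varepsilon^2R^4}\le n^*(m,\varepsilon,R)\le\frac{C\,m^2\log^6m}{\varepsilon^2R^4}.$$
3. *If $m\le n\le m^2$, then*
$$c\Big(\sqrt{\frac mn}+\frac1{R^2}\Big)\le\varepsilon^*(m,n,R)\le C\Big(\sqrt{\frac{m\log m}{n}}+\frac{\log^2m}{R^2}\Big).$$

*Proof in Appendix C.*

**Summary.** When there are at most $m^2$ comparisons, two resources limit accuracy separately, up to logarithms:

1. **Comparisons.** A budget of $n$ comparisons permits error $\sqrt{m/n}$, whether or not the BT model holds.
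2. **Rounds.** Without the BT model, $R$ rounds permit error $1/R^2$. Raising the budget within this range does not remove that term.

## 7 Discussion

A learner does not need to know the target, or a model for the CPRD, to collect data at a near-optimal rate. It can sample opponents from its current mixture, train until an observable coverage test fails, and then collect again. The auxiliary play makes each such failure count as progress. About $\varepsilon^{-1/2}$ rounds suffice, and with substantially fewer rounds the worst-case cost is quadratic in the number of responses.

Some questions remain open. The round thresholds in our upper and lower bounds differ by a factor of order $\log m$. When $m<\varepsilon^{-2}$ and $R\le c/\sqrt\varepsilon$, Theorem 6.1 still holds, but we have not matched it in general. The algorithm stores one weight per policy, so very large classes would need an oracle-efficient version. Finally, our results are theoretical, and the constants were chosen to keep the proofs short.

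## Appendix A. Proofs for the Bradley–Terry Baseline

**Proof of Proposition 4.1.** Here $A_{ij}=\tanh((r_i-r_j)/2)$. Run a knockout tournament, giving a bye when the number of survivors is odd. In round $l$, decide each match by majority over $t_l=\lceil Cl/\varepsilon_l^2\rceil$ comparisons, where $\varepsilon_l=2^{-l/3}\varepsilon/4$ and $C$ is a large constant.

By Hoeffding's inequality, the best survivor loses to an opponent whose score is lower by more than $\varepsilon_l$ with probability at most $\exp(-t_l\tanh^2(\varepsilon_l/2)/2)\le4^{-l}$. So with probability at least $2/3$, the champion's score is within $\sum_l\varepsilon_l\le\varepsilon$ of the maximum. Its exploitability is then at most $\varepsilon$. The number of comparisons is at most $\sum_lm2^{1-l}t_l=O(m/\varepsilon^2)$. ∎

**Proof of Proposition 4.2.** Let $Y=\pm1$ indicate whether $i$ beats $j$, so that $\mathbb E[Y\mid i,j]=A_{ij}$. Apply the identity $-\log\sigma(t)=\log(2\cosh(t/2))-t/2$ with $t=Y(r_i-r_j)$. By skew-symmetry, $\frac12\sum_{i,j}w_iw_jA_{ij}(r_i-r_j)=\sum_iw_ir_i(Aw)_i$. ∎

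## Appendix B. Proofs for Learning a Winner

We use Hoeffding's lemma in the following form. For positive weights $c_i$ and any vector $\zeta$,
$$\log\sum_ic_ie^{\zeta_i}\le\log\sum_ic_i+\frac{\langle c,\zeta\rangle}{\sum_ic_i}+\frac12\|\zeta\|_\infty^2.\tag{2}$$
In particular, adding a conditionally centered vector $\zeta$ to the argument of $\Phi$ raises its expectation by at most $\frac12\mathbb E\|\zeta\|_\infty^2$.

**Proof of Theorem 5.2.** We analyze the algorithm without the cap on calls, and restore the cap in the last step. Since $\delta\le10^{-3}$ and $\eta=0.56/\sqrt{\lambda\varepsilon}\ge1/2$, the parameters satisfy
$$2\theta\delta\le1,\qquad 2\theta\delta\eta\lambda\le\tfrac12,\qquad 4\theta^2\gamma^2S\le\delta,\qquad \tfrac1S\le\delta,\qquad TS\ge640\,\theta^2.\tag{3}$$

Let $D=A-B$. It is skew-symmetric, and its entries are at most $\lambda$ in absolute value. Within a phase, define
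$$h=u+DV,\qquad M=\sum_iz_ie^{h_i},\qquad q_i=\frac{z_ie^{h_i}}{Z},\qquad\Psi=M+\delta(1+G).$$
These quantities are used only in the analysis.

Given the state at the start of a phase, the blocks are independent. We reveal each block only when it is used. Write $\mathbb E'$ for expectation over the next block, given everything revealed so far.

**Step 1: Bounds during training.** An update occurs only when $1+G\le\theta Z$. In that case
$$\|p\|_1=\frac{2\delta G}{Z}\le2\theta\delta\le1,\qquad\frac{G}{Z^2}\le\frac{\theta Z-1}{Z^2}\le\frac{\theta^2}{4}.$$
There are at most $S$ updates, so $\|V\|_1\le2\theta\delta\eta$. By (3), $\lambda\|V\|_1\le1/2$ throughout the phase.

It follows that each factor in the product defining $\xi$ lies in $[1/2,3/2]$. In particular, $\xi\ge0$ and $W\ge0$. It also follows that $\|h-u\|_\infty\le1/2$, so at all times
$$\tfrac12\le M/Z\le2.\tag{4}$$

**Step 2: The updates are unbiased.** If $F_1,F_2,\dots$ are i.i.d. and bounded, and $K\sim\operatorname{Poisson}(1)$ is independent of them, then $\mathbb E\prod_{l\le K}F_l=\exp(\mathbb EF_1-1)$. Given $j$, each factor in $\xi$ has mean
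$$1-V^\top De_j=1+(DV)_j,$$
by skew-symmetry. Hence $\mathbb E'[\xi\mid j]=e^{h_j}/Z$. Given $j$, the vector $Y$ is independent of $\xi$. Therefore
$$\mathbb E'[\xi Y]=Aq,\qquad\mathbb E'\xi=\frac MZ\ge\frac12,\qquad\mathbb E'\xi^2\le\frac{G}{Z^2}\,e^{9/4-1}\le\theta^2.\tag{5}$$
One update has increments $\Delta u=\gamma(\xi Y+Bp)$ and $\Delta h=\gamma(\xi Y+Ap)$. Thus
$$\mathbb E'\Delta u=\gamma(Aq+Bp),\qquad\mathbb E'\Delta h=\gamma(Aq+Ap).$$

**Step 3: The enlarged potential is nearly conserved.** The quantity $\Psi$ is the sum of the positive terms $z_ie^{h_i}$, $\delta z_ie^{2u_i}$ and $\delta$. Apply (2) with these weights and $\zeta=(\Delta h,2\Delta u,0)$. The linear term is $\frac Z\Psi\big(\langle q,\Delta h\rangle+\langle p,\Delta u\rangle\big)$. Its expectation is
$$\frac{\gamma Z}{\Psi}\big(q^\top Aq+q^\top Ap+p^\top Aq+p^\top Bp\big)=0,$$
because $A$ and $B$ are skew-symmetric.

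For the quadratic term, $\|\zeta\|_\infty\le2\gamma(\xi+1)$. By (5),
$$\tfrac12\mathbb E'\|\zeta\|_\infty^2\le2\gamma^2(\theta+1)^2\le4\theta^2\gamma^2.$$
Initially $\Psi=1+2\delta$. Whether an update occurs is decided before its block is revealed. Summing over at most $S$ updates and using (3), we obtain at the end of training
$$\mathbb E\log\Psi\le3\delta.\tag{6}$$

**Step 4: Stopping early lowers $\Phi$.** We have
$$\Phi(H+h)-\Phi(H)=\log M=\log\Psi-\log\Big(1+\frac{\delta(1+G)}{M}\Big).$$
The last logarithm is always nonnegative. If the phase stops early, then (4) gives $(1+G)/M\ge\theta/2$. That logarithm is then at least $\log(1+\theta\delta/2)\ge\theta\delta/3=140\delta$.

The correction step sets the new scores to $H+h+\sum_{s\le S}\zeta_s$, where
$$\zeta_s=\frac1S\Big(\|V\|_1(Y'_s-Be_{i_s})-DV\Big).$$
Given the training history, these vectors are independent and centered, with $\|\zeta_s\|_\infty\le2\lambda\|V\|_1/S\le1/S$. By (2), they add at most $1/(2S)\le\delta/2$ to the expected potential.

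Together with (6), this shows that one phase changes $\Phi(H)$ by at most $4\delta-140\delta\Pr[\text{early stop}]$ in expectation. Let $J$ be the number of phases that stop early. Since $\Phi(0)=\log N\le\delta T$, the final scores satisfy
$$\mathbb E\big[\Phi(H)+140\delta J\big]\le5\delta T.\tag{7}$$

**Step 5: The scores track $AW$.** During training, an update changes $AW-(H+h)$ by $\gamma\xi(Ae_j-Y)$. This vector is conditionally centered and has sup norm at most $2\gamma\xi$. The correction step changes the same difference by $-\sum_s\zeta_s$. By (2), (3) and (5), the final values satisfy
$$\mathbb E\,\Phi(AW-H)\le\log N+T\Big(2\theta^2\gamma^2S+\frac1{2S}\Big)\le2\delta T.\tag{8}$$

**Step 6: Combine the bounds.** The first update of every phase is always performed, so $W\ne0$. Since $W\ge0$ and $W^\top AW=0$,
$$0\le\max_i(AW)_i\le\Phi(H)+\Phi(AW-H).$$
By (7) and (8), the nonnegative variable $\max_i(AW)_i+140\delta J$ has mean at most $7\delta T$. By Markov's inequality, with probability at least $9/10$,
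$$\max_i(AW)_i\le70\delta T\qquad\text{and}\qquad J\le T/2.\tag{9}$$
On this event, at least $TS/2$ updates are performed.

The sum of $\xi-\mathbb E'\xi$ over all performed updates is a sum of martingale differences. By (5), its variance is at most $\theta^2TS$. By Chebyshev's inequality and (3), it is at least $-TS/8$ with probability at least $9/10$. When this and (9) both hold,
$$\|W\|_1\ge\gamma\sum\xi\ge\gamma\Big(\frac{TS}4-\frac{TS}8\Big)=\frac{\eta T}{8}.$$
Therefore
$$\operatorname{Ex}\Big(\frac W{\|W\|_1}\Big)\le\frac{70\delta T}{\eta T/8}=\varepsilon .$$

The number of calls is $2TS$ plus a Poisson variable of mean $TS$. It exceeds $12TS$ with probability at most $1/10$, so the total failure probability is at most $3/10$. Finally, $TS=O(\eta^2\log N/\delta^2)=O(\log N/\varepsilon^2)$, and the number of rounds is at most $2T\le4\log N/\delta$. ∎

**Proof of Corollary 5.4.** We use the symmetrization of Gale, Kuhn and Tucker (1950). Map the payoffs and their estimates affinely from $[-1,1]$ to $[1/3,1]$. Let $F$ be the resulting payoff matrix of the maximizing row player, and set
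$$A=\begin{pmatrix}0&F&-\mathbf 1\\-F^\top&0&\mathbf 1\\\mathbf 1^\top&-\mathbf 1^\top&0\end{pmatrix}.$$
A column call costs at most $m$ queries. Use Theorem 5.2 to find an $\varepsilon'$-winner $(a,b,t)$ with $\varepsilon'=\varepsilon/360$. Writing $|\cdot|$ for the $\ell_1$ norm, it satisfies
$$Fb\le(t+\varepsilon')\mathbf 1,\qquad F^\top a\ge(t-\varepsilon')\mathbf 1,\qquad|a|\le|b|+\varepsilon'.$$
The first inequality gives $|b|\le3(t+\varepsilon')$, and hence $1=|a|+|b|+t\le7(t+\varepsilon')$. The second gives $|a|\ge t-\varepsilon'$. So both $|a|$ and $|b|$ are at least $1/7-3\varepsilon'\ge1/10$.

The duality gap of $(a/|a|,\,b/|b|)$ for $F$ is at most
$$\frac{t+\varepsilon'}{|b|}-\frac{t-\varepsilon'}{|a|}=\frac{t(|a|-|b|)}{|a||b|}+\frac{\varepsilon'}{|a|}+\frac{\varepsilon'}{|b|}\le120\varepsilon'.$$
Undoing the affine map multiplies the gap by $3$. ∎

## Appendix C. Sample Complexity

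**Proof of Theorem 6.1, part 1.** Take $\varepsilon\le1/8$. In instance $i$, let $A_{ij}=4\varepsilon=-A_{ji}$ for all $j\ne i$, and let all other entries be zero. This CPRD is BT-representable, and any $\varepsilon$-winner has $w_i\ge3/4$. These $m$ success events are disjoint.

Let $\mathbb P_i$ be the law of the interaction in instance $i$, and $\mathbb P_0$ its law when $A=0$. Let $n_i$ count the comparisons involving $i$, so $\sum_in_i\le2n$. By the chain rule,
$$D_{\rm KL}(\mathbb P_0\|\mathbb P_i)=-\tfrac12\log(1-16\varepsilon^2)\,\mathbb E_0n_i\le16\varepsilon^2\,\mathbb E_0n_i.$$
Averaging over $i$ and applying the inequalities of Pinsker and Jensen gives $2/3\le1/m+\sqrt{16\varepsilon^2n/m}$. Hence $n\ge m/(576\varepsilon^2)$. ∎

**Proof of Lemma 6.2.** From (1),
$$(Aw)_i=\lambda\big(w_{f^{-1}(i)}-w_{f(i)}+\beta\mathbf 1\{i=1\}-\beta w_1\big).$$
Write $t_k=w_{v_k}$ and $d=\beta t_0+\varepsilon/\lambda$. The constraint $(Aw)_{v_0}\le\varepsilon$ gives $t_1\ge\beta-d$. For $k\ge1$, the constraint $(Aw)_{v_k}\le\varepsilon$ gives $t_{k+1}\ge t_{k-1}-d$.

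So for $0\le l<L$, we have $t_{2l}\ge t_0-Ld$ and $t_{2l+1}\ge\beta-Ld$. Since $Ld=(t_0+\beta)/4$,
$$t_{2l}+t_{2l+1}\ge\frac{t_0+\beta}{2}\ge\frac1{8L}.$$
Sum over $l=L/2,\dots,L-1$. ∎

**Proof of Theorem 6.1, part 2.** Let $C_1$ be a large constant. If $m<C_1R$, then $m^2/R^4\le C_1m$ and part 1 suffices. So assume $m\ge C_1R$. In particular, $2L+1\le m/8$.

For $c$ small, $\lambda=6400R^2\varepsilon\le1/12$, so (1) defines a CPRD. Draw $f$ uniformly from all permutations. Consider an $R$-round learner with at most $n$ comparisons, and put
$$a=3\lambda\le\tfrac14,\qquad\alpha=\frac{9a^2n}{m^2}.$$
We show that its success probability is at most $1/20+O(\alpha+R/m)$.

**Step 1: Reduce comparisons to probes.** A *probe* of the ordered pair $(i,j)$ returns an independent sign with mean $a\mathbf 1\{f(i)=j\}$. We call $i$ its *source* and $j$ its *target*.

To simulate a comparison of $i$ with $j$, choose uniformly among three signs:

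- a probe of $(j,i)$;
- the negative of a probe of $(i,j)$;
- a private coin with mean $a\beta(\mathbf 1\{i=1\}-\mathbf 1\{j=1\})$.

The chosen sign has mean $A_{ij}$. So we may assume that the learner makes at most $n$ probes in $R$ rounds. We also fix its private randomness.

**Step 2: Introduce a referee.** A referee answers the probes of each round one at a time. It also records extra information, which the learner does not see. The *history* consists of all answers and records so far.

Some records *disclose a link* $f(i)=j$, and some *test* a pair. We use the following terms.

- A source $i$ is *open* if $f(i)$ is undisclosed. A target $j$ is *open* if $f^{-1}(j)$ is undisclosed.
- A pair is *live* if its source and target are open and it has not been tested.
- The *weight* $\ell_{ij}$ is the product of $1+aY$ over all answers $Y$ given for $(i,j)$ while it was live.
- The *known path* consists of the responses reachable from $1$ along disclosed links. Its last element is the *frontier*. If the path closes into a cycle, there is no frontier.

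The referee repeatedly answers the first pending probe $(i,j)$ whose source is not the current frontier. If the pair is live and $\ell_{ij}$ has now left $[1/2,2]$, it performs these actions in order.

- **(a)** It tests the pair: it records whether $f(i)=j$, and discloses the link if so.
- **(b)** If $i$ is still open and is the source of at least $m/8$ tested pairs, it discloses $f(i)$.
- **(c)** If $j$ is still open and is the target of at least $m/8$ tested pairs, it discloses $f^{-1}(j)$.

If probes remain and all have the frontier as their source, it finishes the round as follows.

- **(d)** It discloses the link out of the frontier and answers the remaining probes.

Action (d) occurs at most $R$ times. The order of answers within a round does not change their joint law. The referee *halts* as soon as at least $m/8$ links have been disclosed. All counts below refer to actions taken up to that time.

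**Step 3: Undisclosed links remain spread out.** The next probe or action is always determined by the history. Probes of pairs that are not live have a law determined by the history. By Bayes' rule, the conditional law of $f$ is therefore proportional to
$$\prod_{i\text{ open}}\ell_{i,f(i)}$$
on the permutations consistent with the records. At all times, live pairs have weights in $[1/3,3]$. Each open source or target belongs to at most $\lceil m/8\rceil\le m/4$ tested pairs.

These properties persist if we condition on further links and treat them as disclosed. We claim that, whenever at most $m/4$ links are disclosed, every open source $i$ and open target $j$ satisfy
$$\Pr[f(i)=j\mid\text{history}]\le\frac\kappa m,\qquad\kappa=324.\tag{10}$$

Take a consistent $f$ with $f(i)=j$. Choose an open source $i'\ne i$ such that $(i,f(i'))$ and $(i',j)$ are untested. There are at least $3m/4-1-m/2=m/4-1$ choices. Exchange the values of $f$ at $i$ and $i'$. The new permutation is consistent, does not map $i$ to $j$, and has at least $1/81$ of the original weight. It also determines $i'$ and $f$. So the probability $\rho$ in (10) satisfies $\rho(m/4-1)/81\le1-\rho$, which proves the claim.

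Now take any history before halting, possibly with one further link fixed. Expose the links along $v_0,v_1,\dots,v_{2L}$ one at a time. Since $2L+1\le m/8$, bound (10) applies to each new link. Hence
$$\Pr\big[j\in\{v_1,\dots,v_{2L}\}\mid\text{history}\big]\le\frac{2\kappa L}{m}\quad\text{for each open target }j.\tag{11}$$
We also have
$$\Pr\big[i\in\{v_0,\dots,v_{2L}\}\mid\text{history}\big]\le\frac{2\kappa L}{m}\quad\text{for each }i\text{ off the known path}.\tag{12}$$
To see (12), follow disclosed links backward from $i$. This walk does not meet $1$. If it closes into a cycle, the probability is zero. Otherwise it ends at an open target $j$. The path from $1$ can reach $i$ only through $j$, so (11) applies.

**Step 4: Few pairs are tested.** Let $Q$ be the number of tests. Just before a live pair is probed, $|\log\ell_{ij}|\le\log2$. Given $f$ and the history, the increment $\zeta=\log(1+aY)$ satisfies $\zeta^2\le2a^2$.

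It also satisfies $|\mathbb E\zeta|\le a^2$. If $\mathbb EY=0$, its mean is $\frac12\log(1-a^2)$. If $\mathbb EY=a$, its mean is a KL divergence, which is nonnegative and at most $a\,\mathbb EY=a^2$.

Each probe therefore raises $\sum_{i,j}(\log\ell_{ij})^2$ by at most $4a^2$ in expectation. Each tested pair contributes more than $(\log2)^2>4/9$ to this sum. Hence
$$\mathbb EQ\le9a^2n=\alpha m^2.$$

Actions (b) and (c) occur at most $16Q/m$ times in total. By (10), each test discloses a link with conditional probability at most $\kappa/m$. So the expected number of disclosed links is at most $R+(\kappa+16)\alpha m$. By Markov's inequality, the referee halts with probability $O(\alpha+R/m)$.

**Step 5: Few links of the hidden path are disclosed.** Call a disclosed link a *hit* if its source lies in $\{v_0,\dots,v_{L-1}\}$. In actions (a) and (b), the source is open and is not the frontier, so it lies off the known path. Given the history before an action, the probability of a hit is at most:

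- $(\kappa/m)(2\kappa L/m)$ for (a), by (10) and then (12) with the link $f(i)=j$ fixed;
- $2\kappa L/m$ for (b), by (12);
- $2\kappa L/m$ for (c), by (11).

Action (d) gives at most $R$ hits. So the expected number of hits is at most $R+(2\kappa^2+32\kappa)\alpha L$. Since $L=20R$,
$$\Pr[\text{at least }L\text{ hits}]\le\frac1{20}+O(\alpha).$$

**Step 6: Conclude.** The length of the cycle of $f$ through $1$ is uniform on $\{1,\dots,m\}$. So $v_0,\dots,v_{2L-1}$ are distinct except with probability at most $2L/m$.

Suppose they are distinct, the referee does not halt, and there are fewer than $L$ hits. Then $v_L,\dots,v_{2L-1}$ all lie off the final known path. Let $\mu$ be the weight that the learner's output gives to elements of $\{v_0,\dots,v_{2L}\}$ off the known path. By Lemma 6.2, success requires $\mu\ge1/16$.

The output is determined by the history. By (12), $\mathbb E[\mu\,\mathbf 1\{\text{no halt}\}]\le2\kappa L/m$. So the probability that the referee does not halt and $\mu\ge1/16$ is at most $32\kappa L/m$.

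Adding the bounds, the success probability is at most $1/20+O(\alpha+R/m)$. For $C_1$ large, a success probability of $2/3$ forces $\alpha=\Omega(1)$. That is,
$$n=\Omega\Big(\frac{m^2}{\lambda^2}\Big)=\Omega\Big(\frac{m^2}{\varepsilon^2R^4}\Big).\qquad∎$$

**Proof of Theorem 6.3.** Part 1 follows from Corollary 5.3 and Theorem 6.1. The upper bound in part 3 follows from Corollary 5.3 and the trivial bound $\operatorname{Ex}\le1$.

For the lower bound in part 3, let $c_0<1$ be the constant of Theorem 6.1. If $\varepsilon\le c_0\sqrt{m/n}$, then $n^*\ge n/c_0>n$. If $\varepsilon\le c_0^2/R^2$, then $n^*\ge m^2/c_0^3>n$. So $\varepsilon^*$ is at least the larger of these two thresholds.

The lower bound in part 2 is Theorem 6.1. For its upper bound, put $\lambda=c_2\,\varepsilon(R/\log m)^2$ with a small constant $c_2$. Then $\lambda\le1$.

*Case $\lambda<\varepsilon$.* Here $R=O(\log m)$. In one round, estimate every entry of $A$ within $\varepsilon$ using $O(m^2\log m/\varepsilon^2)$ comparisons. Return an exact winner of the skew-symmetric estimate. It is an $\varepsilon$-winner of $A$, and the cost is within the claimed bound.

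*Case $\lambda\ge\varepsilon$.* Here $R\ge2$. Let $k=\lceil8\lambda^{-2}\log(800m^2/\varepsilon)\rceil$. By Hoeffding's inequality, an average of $k$ comparisons misses its mean by more than $\lambda/2$ with probability at most $\varepsilon/(400m^2)$.

In the first round, compare each pair $k$ times, and let $B$ be the skew-symmetric matrix of averages. With probability at least $99/100$, all entries of $A-B$ are at most $\lambda/2$ in absolute value. Condition on such a $B$.

To call column $j$, compare each $i\ne j$ with $j$ a further $k$ times, and clip the average to $[B_{ij}-\lambda,B_{ij}+\lambda]$. Set the $j$th coordinate to zero. Let $A'$ be the matrix of means of these clipped averages. It is skew-symmetric, because exchanging $i$ and $j$ negates both the average, in law, and the clipping interval.

Clipping has an effect only when the average misses $A_{ij}$ by more than $\lambda/2$. Hence $|A'_{ij}-A_{ij}|\le\varepsilon/2$. We have thus built a column oracle for $A'$ with baseline $(B,\lambda)$.

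Apply Theorem 5.2 with accuracy $\varepsilon/2$. Its output is an $\varepsilon$-winner of $A$ with overall probability at least $0.69$. For $c_2$ small, the number of rounds is at most $1+4000\sqrt{2c_2}\,R\le R$. Since $m\ge\varepsilon^{-2}$, the number of comparisons is
$$O\Big(km^2+\frac{km\log m}{\varepsilon^2}\Big)=O\Big(\frac{m^2\log^2m}{\lambda^2}\Big)=O\Big(\frac{m^2\log^6m}{\varepsilon^2R^4}\Big).\qquad∎$$
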